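# A Short Proof of the Error Bound for Fair Spectral Clustering With an Estimated Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the misclassification bound of Zhang and Wang for fair spectral clustering (FSC) on an estimated graph. Its existing derivation relies on the spectrum of a constrained Laplacian, the Davis–Kahan theorem, a concentration theorem for sparse random graphs, and a lemma on approximate $k$means. We give a proof that uses none of them. It consists of one count of walks and three short steps of linear algebra. It also removes one hypothesis and reduces the graph estimation term by a factor of $8K$, where $K$ is the number of clusters. The statement itself needs a correction: its assumption on spectral rotation is printed at a different scale from the one used in its proof, and the literal version is false. We prove the full bound at the correct scale. Under the printed assumption, we prove the same bound with one additional term and show that this term is necessary.

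## I. Introduction

Fair clustering asks for a partition in which every cluster reflects the composition of the whole population with respect to a sensitive attribute [2]. Kleindessner *et al.* [3] express this requirement as a linear constraint in spectral clustering (SC) and prove that the resulting method recovers a planted fair partition. Zhang and Wang [1] study the case in which the graph is only estimated and the labels are obtained by spectral rotation. Their main theoretical result, [1, Proposition 1], bounds the number of misclassified vertices by a term for the randomness of the graph plus a term for the estimation error.

Three issues motivate a new proof. (i) Most of the argument in [1] is imported from [3] and [4], so the complete proof is long. (ii) Two of the imports are used outside their range. A spectral norm estimate is applied to a Frobenius norm, and the rounding lemma is applied under a smallness condition that the hypotheses do not guarantee. (iii) The accuracy assumption on spectral rotation compares matrices of different scales, which allows arbitrary labels on large graphs.

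This paper makes the following contributions.

- We prove the bound from first principles. The only tools are Markov's inequality, the Cauchy–Schwarz inequality, and the singular value decomposition (SVD).
- We remove the signal-strength hypothesis of [1] and replace the factor $512K^2$ in the estimation term by $64K$.
- We show that the literal statement of [1] is false, and we determine the term missing from it.

**Organization:** Section II reviews earlier proofs and credits the ideas we use. Section III defines the method, Section IV states the results, and Section V concludes. Appendix A contains the entire proof of the bound, and Appendix B contains the counterexample.

**Notations:** We write $\mathbf B_{[ij]}$ and $\mathbf B_{[i,:]}$ for an entry and a row of $\mathbf B$, and $\langle\mathbf A,\mathbf B\rangle=\mathrm{Tr}(\mathbf A^\top\mathbf B)$. The Frobenius and spectral norms are $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_2$. The vector $\mathbf e_i$ is the $i$-th standard basis vector, and $\mathbf 1$ is the all-one vector.

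## II. Related Work

### A. Guarantees for (Fair) SC

Lei and Rinaldo [4] analyze SC in block models by combining concentration of the adjacency matrix, eigenvector perturbation, and a lemma on approximate $k$means. The work [3] adapts this scheme to group fairness, which requires the eigenvalues and eigenvectors of the constrained expected Laplacian. The analyses in [1] and [5] follow the same route. The closest works to ours are [1] and [3], and we know of no other proof of the bound in [1].

### B. Ideas Used in This Paper

Comparing the objective values of two subspaces is the variational method of Vu and Lei [6, Corollary 4.1]. Our alignment of two bases is their Proposition 2.2. Bounding a random matrix by counting walks is the method of Wigner and of Füredi and Komlós [7]. The estimate we obtain from it is known and also follows from the matrix Bernstein inequality [8]. Our matching of labels is a variant of the separated-centers argument in [4]. The two matrices in spectral rotation are known to be normalized differently [9], [10]. Every fact that we need is proved below.

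## III. Background

This section recalls the two stages of the method.

### A. Fair Spectral Embedding

Consider $D$ vertices divided into sensitive groups $\mathcal D_1,\dots,\mathcal D_S$, where $S\ge2$, with indicator vectors $\mathbf f_s$. Let $\mathbf F$ have the columns $\mathbf f_s-(|\mathcal D_s|/D)\mathbf 1$ for $s<S$. Thus, $\mathbf F^\top\mathbf x=\mathbf 0$ means that the average of $\mathbf x$ over each group equals its overall average. Let the columns of $\mathbf Z$ be an orthonormal basis of the space of such vectors.

Given an estimated graph Laplacian $\widehat{\mathbf L}$, the fair embedding $\widehat{\mathbf U}\in\mathbb R^{D\times K}$ is any solution of

$$\min_{\mathbf U}\ \mathrm{Tr}(\mathbf U^\top\widehat{\mathbf L}\mathbf U)\quad\text{s.t.}\quad\mathbf U^\top\mathbf U=\mathbf I,\ \ \mathbf F^\top\mathbf U=\mathbf 0.\tag{1}$$

### B. Spectral Rotation

A labeling is encoded by the matrix $\mathbf Q\in\{0,1\}^{D\times K}$ whose $i$-th row is $\mathbf e_l^\top$ when vertex $i$ has label $l$. Put $n=D/K$ and, for an orthogonal matrix $\mathbf R\in\mathbb R^{K\times K}$, define

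$$f(\mathbf Q,\mathbf R)=\|\mathbf Q-\widehat{\mathbf U}\mathbf R\|_{\mathrm F}^2,\qquad g(\mathbf Q,\mathbf R)=\|\mathbf Q-\sqrt n\,\widehat{\mathbf U}\mathbf R\|_{\mathrm F}^2.\tag{2}$$

Spectral rotation [11] minimizes $f$. The two matrices in $f$ have squared norms $D$ and $K$, whereas both matrices in $g$ have squared norm $D$. Expanding the squares gives

$$g=\sqrt n\,(f-\tau),\qquad\tau:=(\sqrt D-\sqrt K)^2.\tag{3}$$

Hence $f$ and $g$ have the same minimizers. However, $f$ contains a constant $\tau$ that no labeling can reduce.

## IV. Main Results

We first describe the model and the claim of [1]. We then state our bound, examine the printed assumption, and compare the two proofs.

### A. How Many Vertices Are Misclassified?

Let $\mathcal C_1,\dots,\mathcal C_K$ be the true clusters, and let $1\ge a>b>c>d\ge0$. For all $i,j$, including $i=j$, set

$$\mathbf A_{[ij]}=\begin{cases}a,&\text{same cluster, same group},\\ b,&\text{different clusters, same group},\\ c,&\text{same cluster, different groups},\\ d,&\text{different clusters, different groups}.\end{cases}$$

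In the block model of [3], distinct vertices $i,j$ are joined independently with probability $\mathbf A_{[ij]}$. Let $\mathbf W$ be the adjacency matrix and $\mathbf L^*=\mathrm{diag}(\mathbf W\mathbf 1)-\mathbf W$. The estimate $\widehat{\mathbf L}$ may depend on $\mathbf W$ in any way. Its error is

$$\eta=\|\mathbf Z^\top\mathbf L^*\mathbf Z-\mathbf Z^\top\widehat{\mathbf L}\mathbf Z\|_{\mathrm F}.$$

For an output $(\widehat{\mathbf Q},\widehat{\mathbf R})$ of spectral rotation, let $m$ be the number of misclassified vertices under the best permutation of the labels.

**Assumption 1.** For some $\epsilon\ge0$, the output satisfies one of the following:

- (a) $g(\widehat{\mathbf Q},\widehat{\mathbf R})\le(1+\epsilon)\min g$;
- (b) $f(\widehat{\mathbf Q},\widehat{\mathbf R})\le(1+\epsilon)\min f$.

**Assumption 2.** Every cell $\mathcal C_k\cap\mathcal D_s$ has $D/(KS)$ vertices.

The claim of [1, Proposition 1] concerns $a>r_1\ln D/D$ and any $r_2>0$. It asserts that there are constants $\widehat C,\widetilde C$, depending only on $r_1,r_2$, such that if

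$$\frac{aK^3\ln D}{D(c-d)^2}\le\frac{\widehat C}{1+\epsilon},\tag{4}$$

then, with probability at least $1-D^{-r_2}$,

$$m\le\frac{\widetilde C(1+\epsilon)aK^2\ln D}{(c-d)^2}+\frac{512(4+2\epsilon)K^2}{D(c-d)^2}\,\eta^2.\tag{5}$$

Form (b) of Assumption 1 is the one printed in [1], but form (a) is the one its proof uses. Lemma 2 of [1] is stated for matrices $\mathbf Q\mathbf R$, whose rows have length $1$. It is then applied to the population embedding, whose rows have length $1/\sqrt n$. This amounts to dividing the indicator matrices by $\sqrt n$, which gives (a). An exact minimizer satisfies both forms. Our result covers both.

**Proposition 1.** *Let $r_1,r_2>0$, let $a>r_1\ln D/D$, and let Assumption 2 hold. There is a constant $\widetilde C=\widetilde C(r_1,r_2)$ such that, with probability at least $1-D^{-r_2}$, the following holds for every $\widehat{\mathbf L}$ and every solution of (1). Under Assumption 1(a),*

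$$m\le\frac{\widetilde C(1+\epsilon)aK^2\ln D}{(c-d)^2}+\frac{64(4+2\epsilon)K}{D(c-d)^2}\,\eta^2.\tag{6}$$

*Under Assumption 1(b), the same bound holds with $4\epsilon\sqrt n\,\tau\le4\epsilon D^{3/2}/\sqrt K$ added to its right side.*

*Proof.* We compare $\widehat{\mathbf U}$ with the true clustering in the objective (1), and then read the permutation of the labels from a $K\times K$ orthogonal matrix. Appendix A gives the complete argument. ∎

The bound (6) implies (5) and does not require (4).

**Remark 1.** The scales can also be matched by using the objective $\|\mathbf Q(\mathbf Q^\top\mathbf Q)^{-1/2}-\widehat{\mathbf U}\mathbf R\|_{\mathrm F}^2$ over labelings with no empty cluster [9]. The bound (6) holds for its $(1+\epsilon)$-approximate minimizers as well. Indeed, Lemma 2 below uses only that each row of $\widehat{\mathbf Q}$ vanishes outside its label. We may therefore replace every $\mathbf Q$ in the proof by $\sqrt n\,\mathbf Q(\mathbf Q^\top\mathbf Q)^{-1/2}$, which leaves the true indicator matrix unchanged.

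### B. Why Is the Correction Needed?

Under Assumption 1(b), the additional term cannot be improved by more than a constant factor in general.

**Proposition 2.** *Fix $K=S=2$, the probabilities $a>b>c>d$, and $r_2>0$. Let Assumption 2 hold and let $\widehat{\mathbf L}=\mathbf L^*$. There is a constant $C'$, independent of $D$, such that with probability at least $1-D^{-r_2}$, for every $\epsilon\ge0$, some pair satisfying Assumption 1(b) has*

$$m\ge\left\lfloor\min\left\{\frac D2,\ \frac{\epsilon\sqrt n\,\tau}{3}\right\}\right\rfloor-C'\ln D.$$

*Proof.* We spend the slack $\epsilon\tau$ on changing labels; see Appendix B. ∎

Fix any $\epsilon>0$ and let $D$ grow in this example. Then (4) holds and $\eta=0$, so (5) asserts $m=O(\ln D)$. Yet Assumption 1(b) permits $m\ge D/2-C'\ln D$. Thus, **the literal statement of [1, Proposition 1] is false.** The same contradiction arises whenever $\epsilon$ is bounded and $\epsilon D^{3/2}/\ln D\to\infty$.

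Conversely, the literal statement is true when $\epsilon\le K^{5/2}D^{-3/2}\ln D$. The additional term in Proposition 1 is then at most $4K^2\ln D$. Since $(c-d)^2\le a$, it is absorbed by increasing $\widetilde C$ by $4$.

### C. Connections to Existing Proofs

The table shows what replaces each ingredient of the earlier argument.

| Task | Argument in [1], through [3], [4] | Appendix A |
|---|---|---|
| Random fluctuation | Sparse adjacency concentration theorem and a separate degree bound | One count of walks |
| Expected graph | Eigenvalues and eigenvectors of the constrained Laplacian | Four averaging projectors |
| Perturbation | Davis–Kahan theorem | Optimality in (1) and Cauchy–Schwarz |
| Matching labels | $k$means lemma with a smallness condition | Large entries of an orthogonal matrix |

The count of walks is short because the target bound allows a factor $\ln D$, so repeated visits can be counted crudely. Condition (4) disappears because no step needs the error to be small.

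## V. Conclusion

We gave an elementary, self-contained proof of the misclassification bound for FSC on an estimated graph, with one hypothesis fewer and a smaller estimation term. We also showed that the accuracy of spectral rotation must be measured at matched scales, and we quantified the loss when it is not.

## Appendix A: Proof of Proposition 1

Two lemmas precede the main argument. Write $\bar{\mathbf L}=\mathbb E\mathbf L^*$ and $\mathbf N=\mathbf L^*-\bar{\mathbf L}$.

**Lemma 1.** *With probability at least $1-D^{-r_2}$, we have $\|\mathbf N\|_2^2\le C_0\,aD\ln D$, where $C_0=32e(1+r_2)\max\{1,2(1+r_2)/r_1\}$.*

*Proof.* For $i\ne j$, let $\xi_{ij}=\mathbf W_{[ij]}-\mathbf A_{[ij]}$. These variables are centered and independent over unordered pairs, and $\mathbb E|\xi_{ij}|^q\le\mathbb E\xi_{ij}^2\le a$ for $q\ge2$. Moreover,

$$\mathbf e_i^\top\mathbf N=\sum_{j\ne i}\xi_{ij}(\mathbf e_i-\mathbf e_j)^\top.$$

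Hence, for an integer $p\ge1$, $\mathrm{Tr}(\mathbf N^{2p})$ is the sum of the weights of the closed walks with $2p$ steps of the following kind. At vertex $i$, the walk names a vertex $j\ne i$. It then either stays at $i$ and multiplies its weight by $\xi_{ij}$, or moves to $j$ and multiplies its weight by $-\xi_{ij}$.

Call a step *fresh* if the vertex it names is neither the start nor a vertex named earlier. Fresh steps use distinct pairs $\{i,j\}$. A walk has expected weight zero unless each pair it uses occurs at least twice. In that case, its number $v$ of fresh steps is at most $p$, and its expected weight is at most $a^v$ in absolute value.

To specify such a walk, choose the start ($D$ ways), the pattern of stays and moves ($4^p$ ways), and the positions of the fresh steps ($\binom{2p}v$ ways). Each fresh step names one of at most $D$ vertices. Each other step names one of at most $v\le p$ vertices, since only $v+1$ vertices appear and the current one is excluded. Therefore,

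$$\mathbb E\|\mathbf N\|_2^{2p}\le\mathbb E\,\mathrm{Tr}(\mathbf N^{2p})\le D\,4^p\sum_{v=0}^p\binom{2p}v(aD)^vp^{2p-v}\le D\Lambda^p,$$

where $\Lambda=16p\max\{aD,p\}$.

Take $p=\lceil(1+r_2)\ln D\rceil\le2(1+r_2)\ln D$. By Markov's inequality, $\|\mathbf N\|_2^2>e\Lambda$ has probability at most $De^{-p}\le D^{-r_2}$. Finally, $\ln D<aD/r_1$ gives $e\Lambda\le C_0\,aD\ln D$. ∎

Let $\mathbf Q^*$ be the indicator matrix of the true clusters.

**Lemma 2.** *For every orthogonal $\mathbf O\in\mathbb R^{K\times K}$, we have $m\le2\|\widehat{\mathbf Q}-\mathbf Q^*\mathbf O\|_{\mathrm F}^2$.*

*Proof.* Each row and each column of $\mathbf O$ has at most one entry whose square exceeds $1/2$. So there is a permutation $\pi$ such that all these entries lie at positions $(k,\pi(k))$. Suppose that $i\in\mathcal C_k$ receives a label $l\ne\pi(k)$. Row $i$ of $\widehat{\mathbf Q}-\mathbf Q^*\mathbf O$ is $\mathbf e_l^\top-\mathbf O_{[k,:]}$. Its coordinates other than $l$ contribute $1-\mathbf O_{[kl]}^2\ge1/2$ to the squared norm. ∎

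We now prove Proposition 1. By Assumption 2, $\mathbf U^*=\mathbf Q^*/\sqrt n$ is feasible for (1). Put

$$\mathbf P=\mathbf U^*\mathbf U^{*\top},\qquad\boldsymbol\Delta=\widehat{\mathbf U}\widehat{\mathbf U}^\top-\mathbf P,\qquad\delta=\|\boldsymbol\Delta\|_{\mathrm F}.$$

Then $\mathrm{Tr}(\boldsymbol\Delta)=0$ and

$$\delta^2=2K-2\|\widehat{\mathbf U}^\top\mathbf U^*\|_{\mathrm F}^2=-2\langle\mathbf P,\boldsymbol\Delta\rangle.\tag{7}$$

*1) The expected graph:* The projector $\mathbf P$ averages a vector over each cluster. Let $\mathbf P_0$, $\mathbf P_1$, and $\mathbf P_2$ be the orthogonal projectors that average over all vertices, over each group, and over each cell, respectively. Comparing entries gives

$$\mathbf A=dD\,\mathbf P_0+(b-d)\frac DS\,\mathbf P_1+(c-d)n\,\mathbf P+\theta\,\mathbf P_2,$$

where $\theta=(a-b-c+d)n/S$. Since $a>b$ and $S\ge2$, we have $\theta\ge-(c-d)n/2$.

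The fairness constraint gives $\mathbf P_1\boldsymbol\Delta=\mathbf P_0\boldsymbol\Delta$, so

$$\langle\mathbf P_1,\boldsymbol\Delta\rangle=\langle\mathbf P_0,\boldsymbol\Delta\rangle=\|\widehat{\mathbf U}^\top\mathbf 1\|_2^2/D-1\le0.$$

The range of $\mathbf P_2$ contains that of $\mathbf P$, so

$$0\ge\langle\mathbf P_2,\boldsymbol\Delta\rangle=\|\mathbf P_2\widehat{\mathbf U}\|_{\mathrm F}^2-K\ge\|\mathbf P\widehat{\mathbf U}\|_{\mathrm F}^2-K=-\delta^2/2.$$

All rows of $\mathbf A$ have the same sum $\rho$, and hence $\bar{\mathbf L}=\rho\mathbf I-\mathbf A$. Together with (7), these facts yield

$$\langle\bar{\mathbf L},\boldsymbol\Delta\rangle=-\langle\mathbf A,\boldsymbol\Delta\rangle\ge\frac{(c-d)n}2\delta^2-\frac{(c-d)n}4\delta^2=\frac{(c-d)n}4\delta^2.\tag{8}$$

*2) The embedding:* Optimality in (1) gives $\langle\widehat{\mathbf L},\boldsymbol\Delta\rangle\le0$. Since $\boldsymbol\Delta$ has rank at most $2K$, its singular values sum to at most $\sqrt{2K}\,\delta$. Also, $\boldsymbol\Delta=\mathbf Z\mathbf Z^\top\boldsymbol\Delta\mathbf Z\mathbf Z^\top$ by feasibility. Thus,

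$$\langle\bar{\mathbf L},\boldsymbol\Delta\rangle\le-\langle\mathbf N,\boldsymbol\Delta\rangle+\langle\mathbf L^*-\widehat{\mathbf L},\boldsymbol\Delta\rangle\le\big(\sqrt{2K}\,\|\mathbf N\|_2+\eta\big)\delta.$$

Combining this with (8) and squaring, we obtain

$$n\delta^2\le\frac{32K}{D(c-d)^2}\big(2K\|\mathbf N\|_2^2+\eta^2\big).\tag{9}$$

*3) The labels:* Take an SVD $\widehat{\mathbf U}^\top\mathbf U^*=\mathbf V_1\boldsymbol\Sigma\mathbf V_2^\top$ and set $\mathbf R_0=\mathbf V_1\mathbf V_2^\top$. The singular values $\sigma_k$ lie in $[0,1]$, so (7) gives

$$\min g\le g(\mathbf Q^*,\mathbf R_0)=2n\sum_k(1-\sigma_k)\le2n\sum_k(1-\sigma_k^2)=n\delta^2.$$

For the orthogonal matrix $\mathbf O=\mathbf R_0^\top\widehat{\mathbf R}$, we have

$$\widehat{\mathbf Q}-\mathbf Q^*\mathbf O=(\widehat{\mathbf Q}-\sqrt n\,\widehat{\mathbf U}\widehat{\mathbf R})-(\mathbf Q^*-\sqrt n\,\widehat{\mathbf U}\mathbf R_0)\mathbf O.$$

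Lemma 2 therefore gives

$$m\le4g(\widehat{\mathbf Q},\widehat{\mathbf R})+4n\delta^2.\tag{10}$$

Under Assumption 1(a), it follows that $m\le2(4+2\epsilon)n\delta^2$. Inserting (9) and Lemma 1 proves (6) with $\widetilde C=512C_0$.

By (3), Assumption 1(b) is equivalent to $g(\widehat{\mathbf Q},\widehat{\mathbf R})\le(1+\epsilon)\min g+\epsilon\sqrt n\,\tau$. In (10), this adds $4\epsilon\sqrt n\,\tau$ to the bound. The only random event used is that of Lemma 1, which does not involve $\widehat{\mathbf L}$. ∎

## Appendix B: Proof of Proposition 2

Let $(\mathbf Q,\mathbf R)$ minimize $f$. Apply Proposition 1 with $r_1=a$ and $\epsilon=\eta=0$. With probability at least $1-D^{-r_2}$, the labeling $\mathbf Q$ has at most $C'\ln D$ errors.

Given $\epsilon\ge0$, put $t=\lfloor\min\{D/2,\epsilon\sqrt n\,\tau/3\}\rfloor$. The rows of $\sqrt n\,\widehat{\mathbf U}\mathbf R$ have mean squared length $1$, so the $t$ shortest have total length at most $t$. Switch the labels of these $t$ vertices to obtain $\widehat{\mathbf Q}$.

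Switching the label at a row $\mathbf y$ increases $g$ by at most $2|y_1-y_2|\le3\|\mathbf y\|_2$. Hence $g$ increases by at most $3t\le\epsilon\sqrt n\,\tau$ in total. By (3), $f$ increases by at most $\epsilon\tau\le\epsilon\min f$. Thus, $(\widehat{\mathbf Q},\mathbf R)$ satisfies Assumption 1(b).

Under the two permutations of the labels, $\widehat{\mathbf Q}$ differs from $\mathbf Q$ at $t$ and at $D-t\ge t$ vertices. By the triangle inequality, it has at least $t-C'\ln D$ errors. ∎
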